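# Deludedly Agreeing to Disagree: A Criterion for Two Players and Universality for Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hellman showed that in a finite KD45 belief structure, players with a common delusional prior cannot agree to disagree where there is weak common belief in truth. We ask how far this hypothesis can be weakened if Aumann's conclusion is to hold for every prior and every event. For two players whose possibility sets are not singletons, it cannot be weakened at all. For $n\ge 3$ players it can, and we determine exactly which sets of disagreements, with posteriors in $(0,1)$, a structure can permit. Written as odds ratios, they are the semialgebraic sets over $\mathbb Q$ that are closed under inversion. Delusion at $n$ states suffices to obtain every such set, and $n$ is optimal.

Deciding whether disagreement is possible is NP-complete for each fixed $n\ge3$, even with one player deluded at one state, and $\exists\mathbb R$-complete when $n$ is unbounded. For rational priors and a large enough fixed $n$, the recent negative solution of Hilbert's tenth problem over $\mathbb Q$ makes it undecidable.

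## General Terms

Theory

## 1. INTRODUCTION

The agreement theorem of [Aumann (1976)] needs no assumption about the shape of the players' partitions. Whatever the common prior and whatever the event, commonly known posteriors are equal. Once players can misread their signals, the shape of their information begins to matter, and it can matter in unexpected ways.

Consider three traders, Ada, Ben and Cleo, and five states. Ben and Cleo read their signals correctly, and have the partitions

$$\Pi_B=23\,|\,145,\qquad \Pi_C=25\,|\,134.$$

Ada makes one mistake: at state 5 she concludes that the state is 3 or 4.

| True state | Ada | Ben | Cleo |
|---|---|---|---|
| 1 | $\{1,2\}$ | $\{1,4,5\}$ | $\{1,3,4\}$ |
| 2 | $\{1,2\}$ | $\{2,3\}$ | $\{2,5\}$ |
| 3 | $\{3,4\}$ | $\{2,3\}$ | $\{1,3,4\}$ |
| 4 | $\{3,4\}$ | $\{1,4,5\}$ | $\{1,3,4\}$ |
| 5 | $\{3,4\}$ | $\{1,4,5\}$ | $\{2,5\}$ |

Figure 1: The states that each trader considers possible.

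Let $\varphi=(1+\sqrt5)/2$, let the prior be proportional to $(1,\varphi,\varphi,\varphi^2,\varphi)$, and let $E=\{2,4\}$. At every state Ben and Cleo give $E$ probability $1/2$, while Ada gives it $1/\varphi\approx0.618$. The traders agree to disagree.

The golden ratio is forced. Take any prior $\mu$ of full support, and any event whose three posteriors are commonly believed and not all equal. Each trader's posterior is then constant across states, so Ben's and Cleo's both equal the prior probability of the event. This is not 0 or 1, or all three would agree. Nor is Ada's posterior 0 or 1, or Ben would share it on $\{2,3\}$. Hence the event contains exactly one state from each of $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{2,5\}$. Up to complementation it is $\{2,4\}$.

Write $\alpha$ for Ada's odds on this event and $\beta$ for those of the others. Then $\mu(1)=\mu(2)/\alpha$, $\mu(3)=\mu(2)/\beta$ and $\mu(4)=\alpha\mu(2)/\beta$. Cleo's set $\{1,3,4\}$ now gives

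$$\frac\alpha\beta=\frac\beta\alpha+1,$$

so $\alpha/\beta=\varphi$. In this structure Aumann's theorem is false, and yet it holds for every rational prior of full support.

The setting is that of [Hellman (2013)], who introduced common delusional priors and proved that they preclude agreeable bets, and hence agreeing to disagree, under *weak common belief in truth*. We find the limits of that result for the probability of an event. For two players its hypothesis is necessary, apart from the effect of singleton possibility sets (Theorem 1). For three or more players it is not necessary, and the equation $x^2=x+1$ above can be replaced by any Boolean combination of polynomial equations and inequalities with integer coefficients (Theorems 2 and 3). This gives lower bounds on the complexity of any necessary and sufficient condition (Theorem 4).

That false beliefs allow agreeing to disagree was already shown by [Collins (1997)]. The closest characterisations are those of [Bonanno and Nehring (1998)] and [Bonanno and Nehring (1999)]. The first ties qualitative agreement, and the absence of unbounded gains from betting, to a condition that is essentially weak common belief in truth. Those papers let the players disagree about general belief indices or bets, which is much easier than disagreeing about one event under one prior.

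[Lehrer and Samet (2011)] and [Chen et al. (2015)] fix the information and let the prior vary, as we do. They ask when the posteriors of an event can be commonly known in S5, where those posteriors must coincide. Theorem 2 is a universality theorem in the tradition of [Mnëv (1988)] and, for Nash equilibria, [Datta (2003)]. We know of no earlier one for agreement.

## 2. PRELIMINARIES

### 2.1 Belief Structures

The model is that of [Hellman (2013)]. The players are $I=\{1,\dots,n\}$, with $n\ge2$, and the state space $\Omega$ is finite. A *belief structure* consists of functions $b_i:\Omega\to2^\Omega\setminus\{\emptyset\}$ such that

$$\omega'\in b_i(\omega)\ \Longrightarrow\ b_i(\omega')=b_i(\omega).$$

Player $i$'s partition into types is the partition into level sets of $b_i$.

We call the values of $b_i$ the *cells* of player $i$. They are pairwise disjoint but need not cover $\Omega$. To specify $b_i$ it is enough to list the cells and assign one of them to each uncovered state.

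### 2.2 Delusion

Player $i$ is *deluded* at $\omega$ if $\omega\notin b_i(\omega)$. The set $N_i$ of states at which $i$ is not deluded is the union of $i$'s cells. A state is *singular* if some players, but not all, are deluded there. Hellman's non-singular structures are those with no singular state.

A structure has *interpersonal belief credibility* if $\bigcap_i b_i(\omega)\neq\emptyset$ for every $\omega$.

## 3. BELIEF REVISION

A *prior* is a probability distribution $\mu$ on $\Omega$ that is positive on $\bigcup_iN_i$. Delusional revision gives player $i$ the type $\mu(\,\cdot\mid b_i(\omega))$ at $\omega$. Priors in this sense are exactly the common delusional priors of the probabilistic belief structures that induce $(b_i)$.[^1] A prior is *rational* if all its values are rational.

[^1]: Hellman's definition requires the revision to equal the player's type at every state, and so in particular to be defined there. We follow it. The converse half of his no betting theorem is proved with distributions that may vanish on whole cells; that half is not used here.

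A profile of posteriors $q\in[0,1]^n$ is *interior* if $q\in(0,1)^n$. Its *odds* and *odds ratios* are then

$$r_i=\frac{q_i}{1-q_i},\qquad x_i=\frac{r_i}{r_n}.$$

Thus $x_n=1$, and we write $x=x(q)=(x_1,\dots,x_{n-1})$. The profile is constant exactly when $x=\mathbf 1=(1,\dots,1)$. Put

$$X_n=(0,\infty)^{n-1}\setminus\{\mathbf 1\},\qquad [S]=\{q\in(0,1)^n: x(q)\in S\}\quad\text{for } S\subseteq X_n.$$

Inverses of vectors are taken coordinatewise.

*Definition 1.* A set is *semialgebraic over $\mathbb Q$* if it is a finite Boolean combination of sets $\{p>0\}$, where $p$ is a polynomial with integer coefficients. A set $S\subseteq X_n$ is *admissible* if it is semialgebraic over $\mathbb Q$ and $S^{-1}=S$. ♦

## 4. COMMON BELIEF

A set $K$ is *closed* if $b_i(v)\subseteq K$ for all $v\in K$ and all $i$. The *common belief set* $Q(\omega)$ is the least closed set containing $\bigcup_ib_i(\omega)$. An event is common belief at $\omega$ if it contains $Q(\omega)$.

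Every state of $Q(\omega)$ lies in some cell, and every cell that meets $Q(\omega)$ is contained in it. Each player has at least one cell in $Q(\omega)$.

Hellman's *weak common belief in truth* at $\omega$ asks for a state $\omega'\in Q(\omega)$ such that $\bigcup_{v\in Q(\omega')}b_i(v)$ does not depend on $i$. These unions are the sets $N_i\cap Q(\omega')$, which together cover $Q(\omega')$. The condition is therefore equivalent to:

> (W) $Q(\omega)$ contains a non-empty closed set on which no player is deluded.

*Definition 2.* A profile $q\in[0,1]^n$ is *attainable at $\omega$* if there are a prior $\mu$ and an event $E$ such that

$$\mu(E\mid C)=q_i\quad\text{for every $i$ and every cell $C\subseteq Q(\omega)$ of $i$.}\tag{1}$$

In words, it is common belief at $\omega$ that each player $i$ gives $E$ probability $q_i$. The *disagreement set* $D(\omega)$ consists of the non-constant attainable profiles. The *agreement theorem holds at $\omega$* if $D(\omega)=\emptyset$. ♦

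PROPOSITION 1. *For every belief structure and state $\omega$ there is an admissible $S$ with $D(\omega)\cap(0,1)^n=[S]$. Every rational profile in $D(\omega)$ is attained by a rational prior.*

The proofs of this proposition and of the theorems below are in the appendix.

## 5. DISAGREEMENT IN BELIEF STRUCTURES

### 5.1 Bets and Events

Under (W) the agreement theorem holds, by Theorem 1 of [Hellman (2013)]. Directly, if $K$ is the set in (W), then each player's cells partition $K$, and (1) gives $q_i=\mu(E\mid K)$ for all $i$.

For bets, (W) cannot be weakened. This is in substance known from the work of Bonanno and Nehring, and the reason is short. Fix a prior $\mu$. Suppose that no zero-sum bet gives every player a positive expectation on each of that player's cells in $Q(\omega)$. Gordan's alternative yields a non-zero measure that, for every $i$, is a non-negative combination of the measures $\mu(\,\cdot\mid C)$ over those cells $C$ of $i$. Its support witnesses (W).

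What remains is Aumann's own question, about the probability of an event.

### 5.2 Two Players

THEOREM 1. *Let $n=2$ and let $\omega$ be a state.*

*(a) $D(\omega)$ contains an interior profile if and only if (W) fails and no cell in $Q(\omega)$ is a singleton. In that case it contains every non-constant interior profile.*

*(b) $D(\omega)$ contains a non-interior profile if and only if one of the following holds: every state of $Q(\omega)$ is singular; or, for some player, every cell in $Q(\omega)$ has at least two states and contains a singular state.*

*In particular, if no cell in $Q(\omega)$ is a singleton, then the agreement theorem holds at $\omega$ if and only if there is weak common belief in truth at $\omega$.*

EXAMPLE 1. *Remove Cleo from Figure 1. For any $x>1$, the prior proportional to $(1,x,x,x^2,x^2-1)$ gives Ada odds $x$ and Ben odds $1$ on $\{2,4\}$ at every state.* ♦

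### 5.3 Three or More Players

With two players, the set $S$ in Proposition 1 is either empty or all of $X_2$. With three or more, Proposition 1 is the only restriction on it.

THEOREM 2. *Let $n\ge3$ and let $S\subseteq X_n$ be admissible. There is an $n$-player belief structure with $D(\omega)=[S]$ at every state $\omega$. It can be chosen so that:*

*(i) there are exactly $n$ states at which some player is deluded;*

*(ii) $Q(\omega)=\Omega$ for every $\omega$, no cell is a singleton, and interpersonal belief credibility holds;*

*(iii) every constant profile is attainable.*

*The number in (i) is optimal: in any $n$-player structure with $D(\omega)\supseteq[X_n]$, the set $Q(\omega)$ contains at least $n$ singular states.*

EXAMPLE 2. *Take $n=3$ and $S=\emptyset$. By (i) and (ii), weak common belief in truth fails everywhere, so every prior admits a common belief agreeable bet. By (iii), posteriors can be commonly believed at any common value. Nevertheless the players cannot agree to disagree about any event under any prior. The last assertion of Theorem 1 is thus false for three players.* ♦

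If only one player is ever deluded, the others agree among themselves and a single odds ratio remains. One mistake is enough to make that ratio behave arbitrarily.

THEOREM 3. *Let $n\ge3$ and let $T\subseteq(0,\infty)\setminus\{1\}$ be admissible. There is an $n$-player belief structure in which player 1 is deluded at exactly one state, no other player is ever deluded, and at every state*

$$D(\omega)=\{q\in(0,1)^n:\ q_2=\dots=q_n,\ \ r_1/r_n\in T\}.$$

Figure 1 is an instance with $T=\{\varphi,1/\varphi\}$. Any positive algebraic number other than 1 can take the place of $\varphi$.

### 5.4 Recognising Agreement

Condition (W) can be checked in polynomial time from an explicit list of the sets $b_i(\omega)$. Unless $\mathrm P=\mathrm{NP}$, no such condition is necessary and sufficient for three players. Below, $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

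THEOREM 4. *Consider the problem of deciding, given a belief structure and a state $\omega$, whether $D(\omega)\ne\emptyset$.*

*(a) For $n=2$ it is solvable in polynomial time.*

*(b) For each fixed $n\ge3$ it is NP-complete, even if only one player is deluded, at only one state.*

*(c) When $n$ is part of the input it is $\exists\mathbb R$-complete.*

*(d) From an integer polynomial $P$ in $k\ge2$ unknowns one can compute a $(k+1)$-player structure in which, at each state, some rational prior attains a non-constant profile if and only if $P$ has a rational zero.*

Recent preprints show that the existence of rational zeros is undecidable ([OpenAI (2026)]). It is undecidable for some fixed number of unknowns by Corollary 1.2(3) of [Bhargava and Burungale (2026)], and for 27 unknowns by Theorem 1.1 of [Sun (2026)]. We use these results only for the following consequence of (d).

COROLLARY 1. *For some fixed $n$, the pairs consisting of an $n$-player structure and a state at which no rational prior attains a non-constant profile do not form a recursively enumerable set. By Sun's bound one may take $n=28$.*

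Indeed, the complement is recursively enumerable, by trying all events and rational priors, and it is undecidable by (d). For rational priors and this many players, therefore, every effective list of decidable sufficient conditions for agreement misses some structure in which agreement holds.

## APPENDIX

Condition (1) is unchanged by scaling $\mu$, and involves only states in $Q(\omega)$. We therefore work with arbitrary positive weights on $Q(\omega)$, which can always be extended to $\Omega$ and normalised.

**Proof of Proposition 1.** Multiplying the weights on $E$ by $\lambda>0$ multiplies every $r_i$ by $\lambda$. So whether an interior profile is attainable depends only on $x(q)$, and $D(\omega)\cap(0,1)^n=[S]$ for some $S\subseteq X_n$. Replacing $E$ by its complement shows that $S^{-1}=S$.

A point $x\in X_n$ lies in $S$ if and only if, for one of finitely many events $E$, there are positive weights $w$ with $w(C\cap E)=x_i\,w(C\setminus E)$ for every $i$ and every cell $C\subseteq Q(\omega)$ of $i$. By the Tarski–Seidenberg theorem, $S$ is semialgebraic over $\mathbb Q$.

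For fixed $E$ and rational $q$, condition (1) is a homogeneous linear system in the weights with rational coefficients. Its rational solutions are dense among its real solutions. If it has a positive solution, it therefore has a positive rational one. ∎

**Proof of Theorem 1.** *(a)* Condition (W) excludes disagreement, and a singleton cell forces a posterior of 0 or 1. This proves necessity. Now suppose that (W) fails and that no cell in $Q(\omega)$ is a singleton. By Proposition 1 it suffices to attain the odds $(\gamma,1/\gamma)$ for every $\gamma>1$.

Form a multigraph $G$. It has a vertex for each cell of player 1 in $Q(\omega)$, a vertex for each cell of player 2 in $Q(\omega)$, and one more vertex $*$. Its edges are the states of $Q(\omega)$. A state in $N_1\cap N_2$ joins its two cells, and a singular state joins its only cell to $*$. Every vertex other than $*$ has degree at least two. The edges of a component avoiding $*$ would witness (W), so $G$ is connected.

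We orient $G$ as in the depth-first search proof of the theorem of [Robbins (1939)]. Take a depth-first search tree rooted at $*$. Direct each tree edge from child to parent. Every other edge joins an ancestor to a descendant; direct it towards the descendant. Each vertex $u\ne *$ then has an incoming edge. If $u$ has a child, the tree edge from that child is incoming. Otherwise $u$ meets a non-tree edge, whose other end must be an ancestor.

For edge weights $w$, let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the total weights entering and leaving $u$. We find positive weights with

$$\mathrm{out}(u)=\gamma\,\mathrm{in}(u)\quad\text{for all }u\neq*.\tag{2}$$

Given an edge $e$, put $e_0=e$ and let $e_{k+1}$ be an edge entering the tail of $e_k$, stopping only if that tail is $*$. Put weight $\gamma^{-k}$ on $e_k$, adding over repetitions. The sums converge because $\gamma>1$. At a vertex $u\ne*$, each outgoing contribution $\gamma^{-k}$ is matched by an incoming contribution $\gamma^{-k-1}$, so $\mathrm{out}(u)\le\gamma\,\mathrm{in}(u)$. Summing over all $e$ gives strictly positive weights that satisfy these inequalities.

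Now visit the vertices $u\ne*$, children before parents. At $u$, raise the weight of the tree edge to its parent until (2) holds at $u$. The only other effect is to increase the inflow of the parent, which has not yet been visited. At the end (2) holds.

Let $E$ consist of the edges whose tail is a cell of player 1 or whose head is a cell of player 2. At a cell of player 1, the edges in $E$ are exactly the outgoing ones. At a cell of player 2, they are exactly the incoming ones. By (2) the odds are $\gamma$ and $1/\gamma$.

*(b)* After complementing $E$ and renaming the players if necessary, a non-interior disagreement has $q_1=1>q_2$. Then $N_1\cap Q(\omega)\subseteq E$. If $q_2=0$, then $N_2\cap Q(\omega)$ is disjoint from $E$, so every state of $Q(\omega)$ is singular. If $q_2>0$, each cell of player 2 in $Q(\omega)$ has a state in $E$ and a state outside $E$, and the latter is singular.

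Conversely, if every state of $Q(\omega)$ is singular, then $E=N_1$ attains $(1,0)$. If the second condition holds, say for player 2, choose one singular state from each of that player's cells in $Q(\omega)$. Let $E$ be the complement of the chosen states, and give each chosen state half the weight of its cell. This attains $(1,1/2)$. ∎

**Proof of Theorem 2.** We need one definition and three lemmas. Throughout, $n\ge3$, $r\in(0,\infty)^n$ and $x_i=r_i/r_n$.

*Definition 3.* A *network* is a finite set $V$ together with, for each player $i$, a family of pairwise disjoint subsets of size at least two, called the cells of $i$. An element is *$i$-free* if it lies in no cell of $i$. A *solution at $r$* is a set $E\subseteq V$ and a function $w:V\to(0,\infty)$ such that

$$w(C\cap E)=r_i\,w(C\setminus E)\tag{3}$$

for every $i$ and every cell $C$ of $i$. ♦

The event is part of the solution, so we cannot prescribe it. In the next lemma this freedom appears as the signs of the unknowns.

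LEMMA 1. *Let $(p_{kj})$ be a non-empty finite matrix over $\mathbb Z[x_1,\dots,x_{n-1}]$. There is a network that has a solution at $r$ if and only if there are non-zero reals $z_j$ with*

$$\sum_j z_j\,p_{kj}\big(x^{\operatorname{sgn}z_j}\big)=0\quad\text{for every }k.\tag{4}$$

*Every player has a cell, and every element is linked by a chain of intersecting cells to an $n$-free element. The network can be built in time polynomial in $n$ and the length of the matrix, with coefficients and exponents written in unary.*

**Proof.** Encode a pair $(E,w)$ by the function $s:V\to\mathbb R\setminus\{0\}$ that equals $w$ on $E$ and $-r_nw$ off $E$. This encoding is a bijection. For a cell $C$ of player $n$, equation (3) becomes

$$\sum_{v\in C}s(v)=0.\tag{5}$$

For a two-element cell $\{u,v\}$ of any player $i$, it becomes

$$s(v)=-s(u)\,x_i^{-\operatorname{sgn}s(u)}.\tag{6}$$

Write each $2p_{kj}$ as a sum of terms $\pm x^\alpha$, using no terms if $p_{kj}=0$. The factor 2 ensures that no row has exactly one term. Fix a column $j$ and list all its terms, with repetitions, as $\sigma_tx^{\alpha(t)}$ for $t=1,\dots,m$.

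We build a tree $V_j$ whose elements are words over the alphabet $I$. Juxtaposition and powers denote concatenation. Put

$$L=(1,n,2,1,n,2),\qquad L'=(n,1,2,n,1,2),$$

$$M_\alpha=(n,1)^{\alpha_1}(n,2)^{\alpha_2}\cdots(n,n-1)^{\alpha_{n-1}},$$

and define the *terminals*

$$u_t=\begin{cases}L^t\,M_{\alpha(t)}\,L'&\text{if }\sigma_t=+1,\\ L^t\,M_{\alpha(t)}\,(n)\,L&\text{if }\sigma_t=-1.\end{cases}$$

Let $V_j$ consist of all prefixes, including the empty word, of the terminals, of $L$, and of the one-letter words $(2),\dots,(n-1)$. Whenever $u$ and $u(i)$ belong to $V_j$, make $\{u,u(i)\}$ a cell of player $i$.

Because $1,2,n$ are distinct, no word has two equal consecutive letters. Hence the cells of each player are disjoint. Every player has a cell, and all words are linked to the empty word, which is $n$-free. For $t<t'$, the terminal $u_t$ begins with $L^t(n)$ while $u_{t'}$ begins with $L^t(1)$. So the terminals are distinct leaves. They end in the letter 2, and are therefore $n$-free in $V_j$.

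Since $V_j$ is a tree, each non-zero value $z_j$ at the empty word extends uniquely to a solution of the equations (6). With $y_i=x_i^{\operatorname{sgn}z_j}$, induction on the length of the word gives

$$s(i_1,\dots,i_l)=z_j\prod_{h=1}^{l}\Big(-y_{i_h}^{(-1)^h}\Big).$$

A block $L$ or $L'$ contributes 1 to this product wherever it stands, because each of its letters occurs once in an odd position and once in an even position. A pair $(n,i)$ preceded by an even number of letters contributes $y_i$, since $y_n=1$. The single letter $n$ contributes $-1$. Therefore

$$s(u_t)=\sigma_t\,z_j\,y^{\alpha(t)}.$$

Let $V$ be the disjoint union of the trees $V_j$. For each non-zero row $k$, make the terminals belonging to the terms of that row into one new cell of player $n$. Equation (5) for this cell is twice equation (4). The empty words remain $n$-free, and the bound on the time is clear from the construction. ∎

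The next lemma shows that the disagreement itself can be used to control the signs.

LEMMA 2. *Let $x\ne\mathbf 1$, and let $z_0,z_1,\dots,z_l$ be non-zero reals with*

$$z_0\,x_i^{\operatorname{sgn}z_0}=\sum_{j=1}^lz_j\,x_i^{\operatorname{sgn}z_j}\qquad(i=1,\dots,n).\tag{7}$$

*Then they all have the same sign. Conversely, if $z_1,\dots,z_l$ have the same sign, then $z_0=z_1+\dots+z_l$ satisfies (7) for every $x$.*

**Proof.** Let $B$ be the sum of the $z_j$ whose sign is opposite to that of $z_0$. Let $A$ be $z_0$ minus the sum of the other $z_j$ with $j\geq1$. The equation for $i=n$ says that $A=B$. Choose $i$ with $x_i\ne1$ and put $y=x_i^{\operatorname{sgn}z_0}$. The equation for this $i$ says that $Ay=B/y$. Hence $B=0$. The terms of $B$ all have one sign, so there are none. The converse is immediate. ∎

LEMMA 3. *Let $S_0\subseteq(0,\infty)^{n-1}$ be semialgebraic over $\mathbb Q$. From a description of $S_0$ one can compute a network, of the kind given by Lemma 1, that has a solution at $r$ if and only if $x\in\{\mathbf 1\}\cup S_0\cup S_0^{-1}$.*

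**Proof.** Put the description in conjunctive normal form, and replace each negation of $p>0$ by "$-p>0$ or $p=0$". Merge the equations within a clause by multiplying their polynomials, the empty product being 1. Then $S_0$ is defined by a non-empty list of clauses

$$g_k=0\ \text{ or }\ h_{k1}>0\ \text{ or }\ \cdots\ \text{ or }\ h_{kl_k}>0,$$

where $l_k=0$ is allowed. Put $\theta(x)=\sum_{i<n}(x_i-1)^2$. For each clause take new unknowns $z_{k0},\dots,z_{kl_k}$ and the linear equation

$$\theta(x)\,g_k(x)\Big(\sum_{j=1}^{l_k}h_{kj}(x)\,z_{kj}-z_{k0}\Big)=0.\tag{8}$$

If $\theta(x)g_k(x)\ne0$, this equation has a positive solution exactly when some $h_{kj}(x)>0$. So the system (8) has a positive solution exactly when $x\in\{\mathbf 1\}\cup S_0$.

Apply Lemma 1 to the coefficients of (8), together with the equations (7) for all the $z_{kj}$ and one further unknown $z_0$. If $x\in\{\mathbf 1\}\cup S_0$, a positive solution of (8), with $z_0$ its sum, solves (4). If $x^{-1}\in S_0$, the negative of such a solution at $x^{-1}$ solves (4).

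Conversely, suppose that $x\ne\mathbf 1$ and that (4) has a solution $z$. By Lemma 2 its entries have a common sign $\varepsilon$. Then $\varepsilon z$ gives a positive solution of (8) at $x^\varepsilon$, so $x^\varepsilon\in S_0$. ∎

**Completion of the proof of Theorem 2.** Take the network $V$ of Lemma 3 for any $S_0$ with $S_0\cup S_0^{-1}=S$, for instance $S_0=S$. Let $F_i$ be its set of $i$-free elements, and put

$$\Omega=V\cup\{c,d_1,\dots,d_n\}.$$

Give player $i$ the network cells of $i$ and one more cell,

$$G_i=F_i\cup\{c,d_i\},$$

and set $b_i(d_j)=G_i$ for $j\ne i$.

The states at which someone is deluded are exactly $d_1,\dots,d_n$, and no cell is a singleton. At each $d_j$ all players consider $c$ possible, so interpersonal belief credibility holds. Every state is linked to $c$ by a chain of cells, so $Q(\omega)=\Omega$ for all $\omega$. This proves (i) and (ii).

Let $q$ be attainable. If some $q_i=1$, then $V\subseteq N_i\subseteq E$. Every player has a cell inside $V$, so $q$ is constant. The same applies if some $q_i=0$. If $q$ is interior, the prior and the event restrict to a solution of the network at $r$, so $x(q)\in\{\mathbf 1\}\cup S$.

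Conversely, let $q$ be interior with $x(q)\in\{\mathbf 1\}\cup S$, and take a solution $(E,w)$ of the network at $r$. Leave $c$ outside $E$, add every $d_i$ to $E$, and set

$$w(d_i)=r_i\big(w(c)+w(F_i\setminus E)\big)-w(F_i\cap E).$$

These weights are positive if $w(c)$ is large enough, and (3) then holds on each $G_i$. So $q$ is attainable. Hence $D(\omega)=[S]$. Together with the events $\emptyset$ and $\Omega$, this also proves (iii).

It remains to prove optimality. Take any $n$-player structure in which $Q=Q(\omega)$ has singular states $d_1,\dots,d_k$, with $k\le n-1$. All other states of $Q$ lie in every $N_i$. Let $v_0=(1,\dots,1)\in\mathbb R^n$, and let $v_l\in\{0,1\}^n$ indicate the players not deluded at $d_l$. For $l\ge1$ the vector $v_l$ is non-constant.

Suppose that $\mu$ and $E$ attain an interior profile with odds $r$. Put $A_i=\mu(N_i\cap Q\cap E)$ and $B_i=\mu((N_i\cap Q)\setminus E)$. Summing over cells gives $A_i=r_iB_i>0$. Moreover, for some $a,a'\ge0$,

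$$A=a\,v_0+\sum_{d_l\in E}\mu(d_l)v_l,\qquad B=a'v_0+\sum_{d_l\notin E}\mu(d_l)v_l.$$

In each of two cases we exhibit a non-constant $r$ for which this is impossible.

1. Suppose that $v_0,\dots,v_k$ do not span $\mathbb R^n$. Take $\lambda\ne0$ orthogonal to all of them. Being orthogonal to $v_0$, it has entries of both signs. Let $r_i=2$ where $\lambda_i>0$, and $r_i=1$ elsewhere. Then
$$0=\lambda\cdot(A-B)=\sum_{\lambda_i>0}\lambda_iB_i>0,$$
a contradiction.

2. Suppose that they span $\mathbb R^n$. Then they form a basis and $k=n-1\ge2$. Let $\|u\|$ be the sum of the absolute values of the coefficients of $v_2,\dots,v_k$ in $u$; this is a seminorm. Write $\circ$ for the coordinatewise product, and put $\kappa=\max_{l\ge2}\|v_1\circ v_l\|$. Choose $\tau>0$ with $\tau\kappa<1$, and let $r=v_0+\tau v_1$. Then $A-B=\tau\,v_1\circ B$. Since $v_1\circ v_0=v_1\circ v_1=v_1$ has seminorm zero,
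$$0<\sum_{l\ge2}\mu(d_l)=\|A-B\|=\tau\|v_1\circ B\|\le\tau\kappa\sum_{l\ge2}\mu(d_l),$$
again a contradiction.

Hence $D(\omega)$ does not contain $[X_n]$. ∎

**Proof of Theorem 3.** Let $V$ be any network given by Lemma 1, with sets $F_i$ of $i$-free elements. Put $\Omega=V\cup\{c,c',d\}$ and add the cells

$$G_1=F_1\cup\{c,c'\},\qquad G_i=F_i\cup\{c,c',d\}\quad(i\ge2),$$

with $b_1(d)=G_1$. The only delusion is that of player 1 at $d$, and again $Q(\omega)=\Omega$ for all $\omega$. We claim that

$$D(\omega)=\{q\in(0,1)^n:\ q_1\ne q_2=\dots=q_n\text{ and $V$ has a solution at }r\}.\tag{9}$$

As in the proof of Theorem 2, a profile in $D(\omega)$ is interior and yields a solution of $V$. For $i\ge2$ the cells of $i$ partition $\Omega$, so $q_i=\mu(E)$. This proves one inclusion.

For the other, start with a solution of $V$ at $r$. Put $c$ in $E$ and $c'$ outside it, with positive weights that make the odds of $E$ on $\Omega\setminus\{d\}$ equal to $r_1$. Put $d$ in $E$ if $r_n>r_1$, and outside $E$ if $r_n<r_1$. Give it the positive weight that makes the odds on $\Omega$ equal to $r_n$. For each player $i$, equation (3) now holds for the set $N_i$ and for every cell of $i$ other than $G_i$. By subtraction it holds for $G_i$. This proves (9).

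The theorem follows on taking the network of Lemma 3 for $S_0=\{x\in(0,\infty)^{n-1}:x_1\in T\}$. ∎

**Proof of Theorem 4.** *(a)* The conditions of Theorem 1 can be checked by graph search.

*(b)* It is NP-complete to decide whether the vertices of a hypergraph can be coloured with two colours so that every edge contains both ([Lovász (1973)]). We may assume that there are no empty edges and no isolated vertices.

Take an unknown $z_{a,e}$ for each edge $e$ and each vertex $a\in e$. For each edge impose $\sum_{a\in e}z_{a,e}=0$. For each vertex $a$ impose (7) on the unknowns $z_{a,e}$, with a new unknown in the role of $z_0$.

Let $x\ne\mathbf 1$. By Lemma 2, in a solution with no zero entry the sign of $z_{a,e}$ depends only on $a$, and the edge equations make these signs a valid colouring. Conversely, given a valid colouring by signs, each edge equation can be solved with those signs, and the equations (7) can then be satisfied. Lemma 1 and (9) now give, in polynomial time, a structure with a single delusion in which $D(\omega)\ne\emptyset$ exactly when the hypergraph is colourable.

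For membership in NP, guess $E$. Condition (1) is a linear system $M(q)w=0$ in the weights on $Q(\omega)$, with entries $0$, $-q_i$ or $1-q_i$. By scaling, it has a positive solution exactly when

$$M(q)y=-M(q)\mathbf 1$$

has a solution $y\ge0$. If so, it has one supported on a set $J$ of linearly independent columns. Guess $J$, together with $|J|$ rows giving a non-zero minor $\delta(q)$, the empty minor being 1. Cramer's rule gives $y_j=\delta_j(q)/\delta(q)$ for $j\in J$.

For fixed $n$, the determinants $\delta$ and $\delta_j$ are polynomials of polynomial degree and bit size, computable in polynomial time by interpolation. Writing $M_j$ for the columns, it remains to decide whether some non-constant $q\in[0,1]^n$ satisfies

$$\delta\ne0,\qquad \delta\,\delta_j\ge0\ \ (j\in J),\qquad \sum_{j\in J}\delta_jM_j=-\delta\,M\mathbf 1.$$

Existential sentences over the reals in a fixed number of variables are decidable in time polynomial in their length and degree ([Renegar (1992)]). This completes (b).

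*(c)* For membership, write (1) with real variables for the weights, for $q$, and for the indicator $e$ of $E$, subject to $e_v^2=e_v$.

For hardness we use the problem ETR-INV, which is $\exists\mathbb R$-complete by [Abrahamsen et al. (2018)]. It asks whether a system of equations of the forms $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=1$ has a solution in $[1/2,2]^k$. Let $n=k+2$, and let $S_0\subseteq X_n$ consist of the solutions, with a further coordinate $x_{k+1}=2$.

Each defining condition of $S_0$ is a clause of the form used in Lemma 3, with polynomials of bounded size. The polynomial $\theta$ has $O(n)$ terms in unary notation. So the structure in the proof of Theorem 2 is built in polynomial time. Its disagreement set $[S_0\cup S_0^{-1}]$ is non-empty exactly when the system is solvable.

*(d)* Define $\psi:(1,\infty)\to\mathbb R$ by

$$\psi(u)=\begin{cases}(u-2)/(u-1)&\text{if }1<u<2,\\ u-2&\text{if }u\ge2.\end{cases}$$

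It maps the rationals in $(1,\infty)$ onto $\mathbb Q$. Put

$$S_0=\{x\in(1,\infty)^k:\ P(\psi(x_1),\dots,\psi(x_k))=0\}.$$

A semialgebraic description of $S_0$ is computed by splitting into cases and clearing denominators. The admissible set $S=S_0\cup S_0^{-1}\subseteq X_{k+1}$ has a rational point exactly when $P$ has a rational zero.

Build the structure of Theorem 2 for $S$. A rational prior attaining a non-constant profile $q$ gives the rational point $x(q)\in S$. Conversely, for rational $x\in S$, the profile with odds $(x_1,\dots,x_k,1)$ is rational and lies in $D(\omega)$. By Proposition 1 it is attained by a rational prior. ∎
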